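# The complexity of computing robust basestock levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a constant basestock level that minimizes the worst-case cost of a single buffer over a finite horizon, with nonnegative, time-dependent unit costs. When demand is limited by cumulative risk budgets, we solve the whole min-max problem in strongly polynomial time. Previously, only the evaluation of a given level was known to be polynomial. When demand is bursty, we show that the problem is $\Sigma_2^p$-complete but has a fully polynomial approximation scheme.

## 1 Introduction

In this paper we determine the complexity of the robust basestock problem of Bienstock and Özbay [BO05], in both of the demand models for which they gave algorithms.

A buffer is operated during periods $t=1,\dots,T$. Its inventory at the start of period $t$ is $x_t$, where negative values mean backlog and $x_1$ is given. The unit costs of ordering, holding and backlogging are $c_t,h_t,b_t\ge 0$. Under the *basestock* $\sigma\ge0$, period $t$ has three steps:

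(a) The quantity $u_t=\max\{\sigma-x_t,0\}$ is ordered, at cost $c_tu_t$.

(b) A demand $d_t\ge0$ arrives, leaving $x_{t+1}=x_t+u_t-d_t$.

(c) The inventory cost $\max\{h_tx_{t+1},-b_tx_{t+1}\}$ is charged.

Let $cost(\sigma,d)$ be the total over all periods. The vector $d$ is picked by an adversary from an *uncertainty set* $\mathcal D$, and the problem is

$$\min_{\sigma\ge0}V(\sigma),\qquad\text{where}\quad V(\sigma)=\max_{d\in\mathcal D}\,cost(\sigma,d).\tag{1}$$

Evaluating $V(\sigma)$ is the *adversarial problem*. Although (1) has one decision variable, $V$ need not be convex when $x_1>0$. Being able to evaluate $V$ is therefore not enough to minimize it.

Both uncertainty sets use parameters $0\le\delta_t\le\mu_t$.

1. In the *risk budgets model* there are budgets $0\le\Gamma_1\le\dots\le\Gamma_T$, and $\mathcal D$ is given by
$$d_t=\mu_t+\delta_tz_t,\qquad |z_t|\le1,\qquad \sum_{j\le t}|z_j|\le\Gamma_t\qquad(1\le t\le T).\tag{2}$$
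We may assume $\Gamma_t\le t$.

2. In the *bursty demand model* a period is either normal, with $|d_t-\mu_t|\le\delta_t$, or exceptional, with $d_t$ equal to a given peak $P_t>0$. No $W$ consecutive periods contain two exceptional ones.

All data are rational.

### 1.1 Prior work

Min-max inventory theory goes back to Scarf [S58]. Bertsimas and Thiele [BT06] introduced the set (2) and solved a conservative linear approximation of the resulting planning problem.

Bienstock and Özbay [BO05] attacked (1) itself by a Benders-type decomposition. It keeps a finite list of demand vectors, solves (1) over that list to obtain a lower bound, and calls an adversarial algorithm to extend the list. For risk budgets, one call solves up to $O(T^4\Gamma_T)$ linear programs, or $O(T^2\Gamma_T)$ if the budgets are integral. For bursty demand, they report that the adversarial problem is NP-hard and has a fully polynomial approximation scheme (see also [O06]). Their method needs few iterations in experiments, but they give no bound on that number. We know of no later work that settles the complexity of (1).

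Later algorithmic work concerns other policies or other kinds of uncertainty. For order quantities fixed in advance, Agra, Santos, Nace and Poss [ASNP16] give dynamic programs and an approximation scheme, and Ardestani-Jaafari and Delage [AD16] give tractable conservative approximations. Halman and Nannicini [HN] give approximation schemes for fully adjustable decisions. Guillaume, Kasperski and Zieliński [GKZ20] obtain both algorithms and hardness results when the budget applies to cumulative demands. Uncertain lead times are treated in [GKWZ26].

Several of our tools are borrowed. Splitting the horizon where inventory first reaches the basestock is an idea of [BO05]. The grid in Section 3.1 resembles the one used for constant-capacity lot-sizing [FK71]. Counting the changes in a greedy order is standard in parametric matroid optimization [E98], and Section 3.4 uses Megiddo's parametric search [M83]. Our $\Sigma_2^p$-hardness proofs start from a problem of Eggermont and Woeginger [EW12], which was applied to bilevel knapsack problems in [CCLW14].

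### 1.2 Results in this paper

An *operation* is an arithmetic operation or a comparison. We write $B=\lfloor\Gamma_T\rfloor+1$, so $B\le T+1$. Our main result is the following.

**Theorem 1.1** *Consider the risk budgets model, with nonnegative costs and any initial inventory.*

*(a) An optimal constant basestock, and its worst-case cost, can be computed in $O(T^8B^2\log T)$ operations.*

*(b) If the budgets are integral, the entire piecewise-linear function $V$, and hence its minimum, can be computed in $O(T^4B\log T)$ operations.*

*(c) For a given $\sigma\ge0$, the adversarial problem can be solved in $O(T^3B\log^2T)$ operations. If the budgets are integral, $O(T^3\log^2T)$ operations suffice.*

*All three algorithms are strongly polynomial.*

None of the algorithms calls a linear programming solver. The bound in (a) is mainly of theoretical interest, and we report no experiments.

The bursty model behaves quite differently.

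**Theorem 1.2** *Consider the bursty demand model, with nonnegative, time-dependent costs.*

*(a) For every fixed $W\ge1$, it is $\Sigma_2^p$-complete to decide whether the value of (1) is at most a given rational number.*

*(b) For any $W$ and $\epsilon>0$, a basestock whose worst-case cost is within a factor $1+\epsilon$ of the value of (1) can be computed in time polynomial in the input size and $1/\epsilon$.*

By (a), the bursty problem has no mixed-integer formulation that can be written down in polynomial time, unless $\mathrm{NP}=\Sigma_2^p$.

We also prove three results that mark the limits of Theorem 1.1.

(i) It could not be obtained by bounding the number of iterations of the decomposition in [BO05]. On a five-period instance with risk budgets, that method never closes its gap exactly. On bursty instances it can need $2^{T-4}$ demand vectors to do so (Corollary 4.3).

(ii) If the basestock may vary with time, the adversarial problem under risk budgets is NP-hard, as was anticipated in [BO05, Section 6.2]. Choosing a safety-stock margin is $\Sigma_2^p$-hard (Theorem 5.1).

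(iii) If the orders are fixed in advance, the min-max problem under time-dependent integral risk budgets is NP-hard, with respect to Turing reductions (Theorem 5.2).

All our hardness proofs use time-dependent costs and numbers written in binary.

**Notation 1.3** We write $v^+=\max\{v,0\}$, $\mathcal W_t(v)=\max\{h_tv,-b_tv\}$ and $D_t=d_1+\dots+d_t$. We set $D_0=\Gamma_0=c_{T+1}=0$. Given $\sigma$, we write $s=x_1-\sigma$.

Section 2 contains observations common to both models. Sections 3 and 4 prove Theorems 1.1 and 1.2, respectively, and Section 5 treats the other policies.

## 2 The basestock problem

Since demands are nonnegative, induction on $t$ gives

$$x_{t+1}=\max\{\sigma,\,x_1-D_{t-1}\}-d_t,\qquad u_1=(-s)^+,\qquad u_{t+1}=\min\{d_t,\,(D_t-s)^+\}.\tag{3}$$

**Remark 2.1** By (3), $V$ is continuous. For fixed $d$, every ordering cost and every holding cost is nondecreasing in $\sigma$. Let $\bar\sigma$ be the largest of $x_1$, the numbers $\mu_t+\delta_t$ and, in the bursty model, the peaks. For $\sigma\ge\bar\sigma$, the function $V$ is affine with slope $c_1+\sum_th_t\ge0$. So we may restrict attention to $[0,\bar\sigma]$.

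**Lemma 2.2** *If $\sigma\ge x_1$, then*

$$cost(\sigma,d)=c_1(\sigma-x_1)+\sum_{t=1}^T\big[\mathcal W_t(\sigma-d_t)+c_{t+1}d_t\big].$$

*If $\sigma\ge0$ and $D_{\tau-1}\le s\le D_\tau$ for a period $\tau$, then*

$$cost(\sigma,d)=\sum_{t<\tau}h_t(x_1-D_t)+\mathcal W_\tau(x_1-D_\tau)+c_{\tau+1}(D_\tau-s)+\sum_{t>\tau}\big[\mathcal W_t(\sigma-d_t)+c_{t+1}d_t\big].\tag{4}$$

*Proof.* The first formula is immediate from (3). In the second case, (3) gives $u_1=\dots=u_\tau=0$ and $u_{\tau+1}=D_\tau-s$. For $t\le\tau$ we have $x_{t+1}=x_1-D_t$, which is at least $\sigma\ge0$ when $t<\tau$. For $t>\tau$ we have $x_{t+1}=\sigma-d_t$ and $u_{t+1}=d_t$. ■

We call periods $1,\dots,\tau$ the *head*, and the remaining periods the *tail*.

## 3 The risk budgets model

If $x_1>0$, append a cost-free period with fixed demand $x_1$ and unchanged budget. This does not affect $V$. It ensures that a period $\tau$ as in (4) exists whenever $0\le\sigma\le x_1$.

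For a given $\sigma$ and $\tau$, the head and the tail interact only through the budget $\gamma$ spent in the head. We show that the tail's value has at most $2T+1$ possible slopes as a function of $\gamma$, and that these do not depend on $\sigma$. This reduces the head to a short list of linear programs, each of which can be solved greedily for all $\sigma$ at once. It follows that $V$ has polynomially many convex pieces, which we can list and search.

### 3.1 Handling the tail

Suppose the adversary spends $y=|z_t|$ in a tail period $t$. With the better sign for $z_t$, the corresponding term of (4) equals

$$\phi_t(\sigma,y)=\max_{e\in E_t}\{\alpha_e(\sigma)+\nu_ey\}.$$

Here $E_t=\{t^+,t^-\}$ is a pair of labels, one for holding and one for backlogging, with

$$\begin{aligned}\alpha_{t^+}(\sigma)&=c_{t+1}\mu_t+h_t(\sigma-\mu_t), &\nu_{t^+}&=|c_{t+1}-h_t|\,\delta_t,\\ \alpha_{t^-}(\sigma)&=c_{t+1}\mu_t-b_t(\sigma-\mu_t), &\nu_{t^-}&=(c_{t+1}+b_t)\,\delta_t.\end{aligned}$$

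Let $E$ consist of these $2T$ labels and one more label $0$, with $\nu_0=0$.

For $0\le\gamma\le B$, define $F_T(\sigma,\gamma)=0$ and

$$F_{t-1}(\sigma,\gamma)=\max\big\{\phi_t(\sigma,\gamma'-\gamma)+F_t(\sigma,\gamma')\;:\;\gamma'=\gamma\ \text{ or }\ \gamma\le\gamma'\le\min\{\gamma+1,\Gamma_t\}\big\}.\tag{5}$$

For $\gamma\le\Gamma_\tau$, the value $F_\tau(\sigma,\gamma)$ is the maximum of the last sum in (4), given that the head has spent $\gamma$. It is nonincreasing in $\gamma$ on that range.

The *grid* is

$$G=[0,B]\cap\big(\{0,\Gamma_1,\dots,\Gamma_T\}+\mathbb Z\big).$$

It has $O(TB)$ points, and exactly $B+1$ points if the budgets are integral. A *cell* is a closed interval $J=[g,g']$ between consecutive grid points. If $g'+1\le B$, then $J+1$ is also a cell.

We now define a table of functions $a_t(J,e)$ of $\sigma$. Set $a_T(J,0)=0$, and $a_T(J,e)=-\infty$ for $e\ne0$. For $J=[g,g']$ and $e\notin E_t$, set

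$$a_{t-1}(J,e)=\max\big\{\phi_t(\sigma,0)+a_t(J,e),\ \ \phi_t(\sigma,1)-\nu_e+a_t(J+1,e)\big\},\tag{6}$$

where the second term is present only if $g'+1\le\Gamma_t$. For $e\in E_t$, set

$$a_{t-1}(J,e)=\alpha_e(\sigma)+\max\big\{\nu_eg''+F_t(\sigma,g'')\;:\;g''\in G,\ g'\le g''\le\min\{g+1,\Gamma_t\}\big\}.\tag{7}$$

An empty maximum is $-\infty$.

**Lemma 3.1** *For every $t$, every cell $J$ and every $\gamma\in J$,*

$$F_t(\sigma,\gamma)=\max_{e\in E}\{a_t(J,e)-\nu_e\gamma\}.\tag{8}$$

*Each $a_t(J,e)$ is either identically $-\infty$, or convex and piecewise-linear in $\sigma$. For a given $\sigma$, the table and all values $F_t(\sigma,g)$ with $g\in G$ can be computed in $O(T^2|G|)$ operations.*

*Proof.* We use downward induction, the case $t=T$ being clear. Assume (8) for $t$, and let $\gamma\in J=[g,g']$. The objective in (5) is convex in $\gamma'$ on each cell, and $\Gamma_t\in G$. So the maximum is attained at $\gamma$, at $\gamma+1$, or at a grid point. Consider the following choices:

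1. $\gamma'=\gamma$;
2. $\gamma'=\gamma+1$, provided that $g'+1\le\Gamma_t$;
3. $\gamma'\in G$ with $g'\le\gamma'\le\min\{g+1,\Gamma_t\}$.

All are feasible for every $\gamma\in J$. We check that they include all the possible maximizers just listed. A feasible grid point outside $[g',g+1]$ is either $g$ or $g'+1$. In the first case $\gamma=g$, which is choice 1. In the second case $\gamma=g'$, which is choice 2. If $\gamma+1$ is feasible and is not a grid point, then $g+1<\Gamma_t$. Hence $g'+1\le\Gamma_t$, and this is again choice 2.

Substituting (8) into choices 1 and 2 gives the terms in (6). The labels in $E_t$ contribute nothing to these two choices, because $a_t(\cdot,e)=-\infty$ for $e\in E_t$. Expanding $\phi_t$ in choice 3 gives the terms in (7). This proves (8) for $t-1$.

Sums and maxima preserve convexity and piecewise linearity. Finally, the maximum in (7) has at most $T+1$ terms, so each value of $t$ takes $O(T|G|)$ operations. ■

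For $\sigma\ge x_1$, Lemma 2.2 gives

$$V(\sigma)=c_1(\sigma-x_1)+F_0(\sigma,0),\tag{9}$$

which is convex. We turn to the range $0\le\sigma\le x_1$.

### 3.2 Handling the head

Fix a period $\tau$ and a slope $w\in\{h_\tau,-b_\tau\}$ of $\mathcal W_\tau$. We regard $D_1,\dots,D_\tau$ as affine functions of $z=(z_1,\dots,z_\tau)$, and put

$$L(z)=L_{\tau,w}(z)=\sum_{t<\tau}h_t(x_1-D_t)+(w-c_{\tau+1})(x_1-D_\tau).$$

Let $Q_\tau$ be the polytope of triples $(z,\gamma,s)$ such that $z$ satisfies (2) for $t\le\tau$, and

$$\|z\|_1\le\gamma\le\Gamma_\tau,\qquad D_{\tau-1}\le s\le D_\tau.$$

By (4) and the monotonicity of $F_\tau$, for $0\le\sigma\le x_1$ we have

$$V(\sigma)=\max_{\tau,w}\ \max\big\{c_{\tau+1}\sigma+L_{\tau,w}(z)+F_\tau(\sigma,\gamma)\;:\;(z,\gamma,x_1-\sigma)\in Q_\tau\big\}.\tag{10}$$

We will use linear programs of the following form, in which $s$ is a parameter:

$$\max_{z,\gamma}\ \big\{L(z)-\nu\gamma\;:\;(z,\gamma,s)\in Q_\tau,\ \gamma\le g\big\}.\tag{11}$$

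A *capped problem* has $\nu=0$ and $g\in G\cap[0,\Gamma_\tau]$. A *priced problem* has $g=\Gamma_\tau$ and $\nu=\nu_e$ for a label $e\in E$. Each pair $(\tau,w)$ has $O(T+|G|)$ problems of these two kinds.

**Lemma 3.2** *For each pair $(\tau,w)$ there is an integer $m=O(T^2)$ such that each of its capped and priced problems has points $p^r=(z^r,\gamma^r,s^r)\in Q_\tau$, $0\le r\le m$, with the following properties.*

*(a) We have $s^0\le\dots\le s^m$, and the problem is feasible exactly when $s^0\le s\le s^m$.*

*(b) Every point $(z,\gamma,s)$ of a segment $[p^{r-1},p^r]$ gives an optimal solution for its own value of $s$.*

*(c) After $O(T^2\log T)$ operations of preprocessing for $(\tau,w)$, any one point $p^r$ can be computed in $O(T\log T)$ operations. For a given $r$, the triples $(L(z^r),\gamma^r,s^r)$ of all the problems of $(\tau,w)$ can be computed in $O((T+|G|)\log T)$ operations in total.*

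*Proof.* Let $s$ be a variable. For a multiplier $\lambda\in\mathbb R$, consider the maximization of

$$L(z)-\nu\gamma+\lambda s\quad\text{over}\quad Q_\tau\cap\{\gamma\le g\}.\tag{12}$$

Since $\nu\ge0$, we may take $\gamma=\|z\|_1$. The inequality $D_{\tau-1}\le D_\tau$ holds for every admissible $z$, so the constraints on $s$ do not restrict $z$. We may therefore take $s=D_\tau$ if $\lambda\ge0$, and $s=D_{\tau-1}$ otherwise.

Write $L(z)=L(0)+\sum_j\beta_jz_j$. Up to a term independent of $z$, the objective is now $\sum_j(\omega_jz_j-\nu|z_j|)$, where

$$\omega_j=\beta_j+\lambda\delta_j\quad(j<\tau),\qquad\omega_\tau=\beta_\tau+\lambda^+\delta_\tau.$$

Give $z_j$ the sign of $\omega_j$, and put $y_j=|z_j|$. It remains to maximize $\sum_j(|\omega_j|-\nu)y_j$ subject to $0\le y_j\le1$ and $\sum_{j\le t}y_j\le\min\{\Gamma_t,g\}$ for $t\le\tau$.

These are upper bounds on a laminar family of sets, so they define a polymatroid, and the greedy algorithm is optimal [E70]. It scans the indices with $|\omega_j|>\nu$ in nonincreasing order of $|\omega_j|$, breaking ties by index, and raises each $y_j$ as far as possible. It takes $O(T\log T)$ operations if the slacks are kept in a balanced tree that supports suffix minima and suffix updates.

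The outcome depends only on the signs of $\lambda$ and the $\omega_j$, and on comparisons among the $|\omega_j|$ and the $\nu_e$. Each $|\omega_j|$ has at most three linear pieces as a function of $\lambda$. So there are $m=O(T^2)$ values $\lambda_1<\dots<\lambda_m$ such that all these signs and comparisons are constant on each interval $(\lambda_r,\lambda_{r+1})$. Here $\lambda_0=-\infty$ and $\lambda_{m+1}=+\infty$. The preprocessing computes and sorts these values. Let $p^r$ be the greedy outcome on the $r$-th interval.

Adding the optimality inequalities of $p^{r-1}$ and $p^r$ gives $s^{r-1}\le s^r$. Letting $\lambda\to\mp\infty$ shows that $s^0$ and $s^m$ are the smallest and largest feasible values of $s$. This proves (a).

By continuity, both $p^{r-1}$ and $p^r$ maximize (12) at $\lambda_r$, and so does every point between them. A maximizer of (12) is optimal in (11) for its own $s$. This proves (b).

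For the last claim of (c), run the greedy algorithm once with $\nu=0$ and $g=\Gamma_\tau$. Record $L(z)$, $\gamma$ and $s$ after every step. A capped problem corresponds to halting this run when $\gamma$ reaches $g$, possibly in the middle of a step. A priced problem corresponds to halting it before the first index with $|\omega_j|\le\nu_e$. Each halting point is found by binary search. ■

### 3.3 The adversarial problem

Let $0\le\sigma\le x_1$. For each problem that is feasible at $s=x_1-\sigma$, take a solution $(z,\gamma)$ given by Lemma 3.2(b). We associate a *candidate* value with it, as follows.

- The capped problem with cap $g$ has the candidate
$$c_{\tau+1}\sigma+L(z)+F_\tau(\sigma,g).$$
- If $\gamma$ is interior to a cell $J$, the priced problem with label $e$ has the candidate
$$c_{\tau+1}\sigma+L(z)-\nu_e\gamma+a_\tau(J,e).$$
If $\gamma\in G$, it has no candidate.

For $\sigma>x_1$, the only candidate is the right-hand side of (9).

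**Lemma 3.3** *$V(\sigma)$ equals the largest candidate.*

*Proof.* We may assume $\sigma\le x_1$. By (8) and (10), no candidate exceeds $V(\sigma)$.

Let $(\tau,w,z^*,\gamma^*)$ attain (10). If $\gamma^*\in G$, then the capped problem with $g=\gamma^*$ has $L(z)\ge L(z^*)$, so its candidate is at least $V(\sigma)$.

Otherwise $\gamma^*$ is interior to a cell $J\subseteq[0,\Gamma_\tau]$. Choose $e$ attaining (8) for $F_\tau(\sigma,\gamma^*)$, and define the affine function

$$\Phi(z,\gamma)=c_{\tau+1}\sigma+L(z)-\nu_e\gamma+a_\tau(J,e).$$

Then $\Phi(z^*,\gamma^*)=V(\sigma)$. The solution $(z,\gamma)$ of the priced problem for $e$ satisfies $\Phi(z,\gamma)\ge\Phi(z^*,\gamma^*)$. If $\gamma$ is interior to $J$, we are done.

If it is not, the segment from $(z^*,\gamma^*)$ to $(z,\gamma)$ contains a feasible point $(z',g)$ in which $g$ is an endpoint of $J$. By (8),

$$c_{\tau+1}\sigma+L(z')+F_\tau(\sigma,g)\ \ge\ \Phi(z',g)\ \ge\ V(\sigma).$$

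So the capped problem with cap $g$ has a candidate of at least $V(\sigma)$. ■

*Proof of Theorem 1.1(c).* Compute the table of Lemma 3.1, and preprocess all $2T$ pairs $(\tau,w)$. There are $O(T(T+|G|))$ problems in all. For each one, find $r$ with $s^{r-1}\le s\le s^r$ by binary search, or detect infeasibility. This takes $O(T\log^2T)$ operations per problem. The total is $O(T^2(T+|G|)\log^2T)$, which gives both bounds.

A worst-case demand vector consists of the head $z$ of the largest candidate, followed by the tail obtained by tracing the recursion. ■

### 3.4 The algorithm

Let $\mathcal B$ consist of $0$, $\bar\sigma$, $x_1$ and the numbers $x_1-s^r$ from all problems of all pairs $(\tau,w)$. We discard any of these that lie outside $[0,\bar\sigma]$. Then $|\mathcal B|=O(T^3(T+|G|))=O(T^4B)$.

**Lemma 3.4** *$V$ is convex on every interval $I$ between consecutive points of $\mathcal B$.*

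*Proof.* By (9), we may assume $I\subseteq[0,x_1]$. On the interior of $I$, each problem is either always infeasible, or has a solution $(z(\sigma),\gamma(\sigma))$ that is affine in $\sigma$.

Take an interior point $\sigma_0$, and a candidate that equals $V(\sigma_0)$. If it is capped, it is convex on the interior of $I$, by Lemma 3.1. If it is priced, then $\gamma(\sigma)$ stays interior to one cell for $\sigma$ near $\sigma_0$, so it is convex near $\sigma_0$. In both cases it is at most $V$. Hence there is an affine function that equals $V$ at $\sigma_0$ and is at most $V$ nearby.

Suppose $V$ rises above one of its chords over a subinterval of $I$. Since $V$ is continuous, there is a leftmost point $\sigma_0$ at which the excess is largest, and it is interior to the subinterval. The local affine minorant at $\sigma_0$ must be parallel to the chord. The excess is then equally large slightly to the left of $\sigma_0$, a contradiction. ■

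We do not bound the number of linear pieces of $V$ inside $I$. The next lemma avoids listing them.

**Lemma 3.5** *Given the triples of Lemma 3.2(c), the minimum of $V$ on such an interval $I$ can be found in $O(T^4B\log T)$ operations.*

*Proof.* First find, by binary search, the affine functions $L(z(\sigma))$ and $\gamma(\sigma)$ of every problem that is feasible on the interior of $I$.

A *test* at an interior point $\sigma$ computes the right derivative of $V$ there. It evaluates the table and the candidates at $\sigma+\eta$, for an infinitesimal $\eta>0$. That is, it stores each quantity as a pair (value, slope) and compares pairs lexicographically. By Lemmas 3.1 and 3.3, a test takes $O(T^3B)$ operations.

We maintain an interval $I'\subseteq I$ that contains a minimizer. After a test at an interior point of $I'$, we keep the left part if the derivative is nonnegative, and the right part otherwise. This is valid by Lemma 3.4. Given a list of polynomially many points, sorting and $O(\log T)$ tests thus shrink $I'$ until none of the points is in its interior. Call this *resolving* the list.

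Suppose that all finite entries $a_t(J,e)$ are known affine functions on $I'$, as is true for $t=T$. By (8), each $F_t(\cdot,g)$ with $g\in G$ is then a maximum of $O(T)$ known affine functions. Compute the $O(T|G|)$ breakpoints of these maxima, and resolve them.

By (6) and (7), the entries $a_{t-1}(J,e)$ are now maxima of known affine functions, with $O(T|G|)$ terms in all. Resolve their breakpoints too. Continuing down to $t=0$, we make every finite table entry and every $F_t(\cdot,g)$ affine on $I'$.

Finally, resolve the $O(T^2|G|)$ points at which a nonconstant function $\gamma(\sigma)$ of a priced problem meets the grid. On the interior of $I'$, the function $V$ is now the maximum of $O(T^2B)$ known affine functions. By continuity this also holds at the endpoints, and we minimize the maximum directly.

The $O(T\log T)$ tests dominate the running time. ■

**Algorithm 3.6** *OPTIMAL BASESTOCK*

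1. Compute all the triples of Lemma 3.2(c), and sort $\mathcal B$.
2. Minimize $V$ between each two consecutive points of $\mathcal B$, using Lemma 3.5.
3. Return the best point found.

*Proof of Theorem 1.1(a).* Step 1 takes $O(T^4B\log T)$ operations. Step 2 applies Lemma 3.5 to $O(T^4B)$ intervals, which gives the stated bound.

It remains to bound the size of the numbers. The triples, and the coefficients of the linear pieces of the table entries, are signed sums of polynomially many products of at most three input numbers. Every multiplier, every test point and every coefficient of a candidate is obtained from such sums by a bounded number of operations. Test points are only substituted into these affine functions, and never enter their coefficients. So all numbers have polynomial size. The same reasoning applies to parts (b) and (c) of the theorem. ■

### 3.5 A special case: integral budgets

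When the budgets are integral, the table can be computed explicitly for all $\sigma$.

**Lemma 3.7** *Suppose the budgets are integral. In $O(T^2\log T)$ operations we can divide the $\sigma$-axis into $O(T^2)$ intervals, on each of which all finite entries $a_t(J,e)$ and all functions $F_t(\cdot,k)$, $k\in G$, are affine.*

*Proof.* Put $\rho_j=\phi_j(\sigma,1)-\phi_j(\sigma,0)$ and $\rho(S)=\sum_{j\in S}\rho_j$. Let $\mathcal M_{t,k}$ be the family of sets $S\subseteq\{t+1,\dots,T\}$ with

$$|S\cap[1,j]|\le(\Gamma_j-k)^+\quad\text{for all }j>t.$$

This is a laminar matroid. By the proof of Lemma 3.1, an optimal move in (5) from an integer $k$ leads to $k$ or $k+1$. Since the budgets are nondecreasing, it follows that

$$F_t(\sigma,k)=\sum_{j>t}\phi_j(\sigma,0)+\max_{S\in\mathcal M_{t,k}}\rho(S).$$

Let $J=[k,k+1]$. Unrolling (6) gives $a_t(J,0)=F_t(\sigma,k+1)$. For $e\in E_i$ with $i>t$, unrolling (6) and (7) gives

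$$a_t(J,e)=\alpha_e(\sigma)+(k+1)\nu_e+\sum_{j>t,\ j\ne i}\phi_j(\sigma,0)+\max_S\rho(S).$$

Here $S$ ranges over the members of $\mathcal M_{t,k+1}$ with $i\notin S$ and $|S\cap[1,i]|\le\Gamma_i-k-1$. The terms $-\nu_e$ collected in (6) have cancelled against part of $\nu_eg''$ in (7), because $g''=k+1+|S\cap[1,i]|$. This family of sets is empty or is again a laminar matroid. All other entries are $-\infty$.

In every case, the greedy algorithm finds an optimal $S$ using only the order and the signs of the $\rho_j$. Each of $\phi_j(\cdot,0)$ and $\phi_j(\cdot,1)$ has at most one breakpoint. So $O(T^2)$ division points make all these functions affine, and fix the order and the signs. ■

*Proof of Theorem 1.1(b).* Evaluate the table at $0$, at $\bar\sigma$, and at the division points of Lemma 3.7 between them. This takes $O(T^4B)$ operations, and interpolation then gives the table on $[0,\bar\sigma]$. All triples of Lemma 3.2(c) are computed in $O(T^4\log T)$ operations.

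There are $O(T^2)$ problems, and the solution of each has $O(T^2)$ affine pieces. Cut each piece wherever a nonconstant $\gamma(\sigma)$ meets one of the $B+1$ grid points. Cut also at the points of Lemma 3.7. On the interior of each resulting interval, the problem's candidate is affine, equal to $-\infty$, or absent. Together with (9), this yields $O(T^4B)$ line segments.

By Lemma 3.3 and continuity, the graph of $V$ on $[0,\bar\sigma]$ is the upper envelope of these segments. The upper envelope of $n$ segments can be computed in $O(n\log n)$ operations [H89]. Remark 2.1 describes $V$ beyond $\bar\sigma$. ■

## 4 The bursty demand model

### 4.1 Lower bounds

Our lower bounds come from a four-period construction that rewards the adversary for matching a number chosen by the decision maker.

Let $0\le l\le l'\le A$ and $x_1=2A$. Begin with $N$ cost-free periods whose total demand $D_N$ is always at most $A$. Append four periods with the fixed demands

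$$d_{N+1}=d_{N+2}=A,\qquad d_{N+3}=A-l',\qquad d_{N+4}=A-l.$$

The only nonzero costs are $h_{N+1}=b_{N+2}=c_{N+3}=1$ and $b_{N+3}=h_{N+4}=2$.

**Lemma 4.1** *Let $\mathcal D'$ be a nonempty compact set of such demand vectors, and let $X=\{D_N:d\in\mathcal D'\}$. Then*

$$\min_{\sigma\ge0}\ \max_{d\in\mathcal D'}\,cost(\sigma,d)=2A-\max_{l\le r\le l'}\operatorname{dist}(r,X).$$

*Proof.* For $\sigma\ge A$ no backlogging cost is paid. By Remark 2.1, we may therefore assume $\sigma\le A$. Put $r=A-\sigma$ and $Y=A-D_N$. By (3),

$$x_{N+2}=Y\ge0,\qquad x_{N+3}=\max\{\sigma,Y\}-A\le0,\qquad u_{N+3}=\sigma-x_{N+3},$$

and $x_{N+4}=l'-r$, $x_{N+5}=l-r$. The three terms with unit cost add up to

$$2A+Y+\sigma-2\max\{\sigma,Y\}=2A-|r-D_N|.$$

The other two terms add up to $2\operatorname{dist}(r,[l,l'])$. So the worst-case cost is

$$2A-\operatorname{dist}(r,X)+2\operatorname{dist}(r,[l,l']).$$

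Since $\operatorname{dist}(\cdot,X)$ is 1-Lipschitz, the minimum is attained in $[l,l']$. ■

**Lemma 4.2** *In the bursty model, some optimal basestock has size bounded by a fixed polynomial in the input size. For every rational $\sigma\in[0,\bar\sigma]$, some worst-case demand vector has size polynomial in the sizes of the input and of $\sigma$.*

*Proof.* Fix the set of exceptional periods, the signs of all $D_t-s$ for $0\le t\le T$, and the signs of all $x_{t+1}$. By (3), these choices cover $[0,\bar\sigma]\times\mathcal D$ by finitely many polytopes on which the cost is affine. Each has a description of polynomial size. For the second claim, take a best vertex among the slices of these polytopes at $\sigma$.

The images of the polytopes under $(\sigma,d)\mapsto(\sigma,cost(\sigma,d))$ are polygons, possibly degenerate, whose vertices have polynomial size. The graph of $V$ is their upper envelope. So the minimum of $V$ is attained at the abscissa of a vertex, or of a crossing of two edges. ■

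For positive integers $q_1,\dots,q_n$, write $q(S)=\sum_{i\in S}q_i$, and let $\mathcal S$ be the set of all these subset sums. We use the following theorem of Eggermont and Woeginger [EW12]: *given $q_1,\dots,q_n$ and integers $0\le R\le R'$, it is $\Sigma_2^p$-complete to decide whether some integer in $[R,R']$ lies outside $\mathcal S$.*

*Proof of Theorem 1.2(a).* The question is whether there is a $\sigma$ such that every $d\in\mathcal D$ has cost at most a given number. By Lemma 4.2, it belongs to $\Sigma_2^p$.

For hardness, let $N=nW$. In the first $N$ periods set $\mu_t=1$ and $\delta_t=0$. Set $P_{iW}=1+q_i$ for $1\le i\le n$, and $P_t=1$ for all other $t\le N$. Any subset of the periods $W,2W,\dots,nW$ may be exceptional, so $X=N+\mathcal S$.

Apply Lemma 4.1 with $l=N+R$, $l'=N+R'$ and $A=l'+\sum_iq_i+1$. In the last four periods, set $\delta_t=0$ and $P_t=\mu_t$. The value of (1) is at most $2A-1$ exactly when some real $r\in[R,R']$ has $\operatorname{dist}(r,\mathcal S)\ge1$. An integer of $[R,R']$ outside $\mathcal S$ is such an $r$. Conversely, for any such $r$, the integer $\lfloor r\rfloor$ lies in $[R,R']$ and outside $\mathcal S$. ■

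The same construction limits any method whose lower bound is the value of (1) over a finite list of demand vectors. This includes Algorithm 1.1 of [BO05].

**Corollary 4.3** *(a) There is an instance of the risk budgets model with $T=5$ in which every list of $k$ demand vectors gives a lower bound at least $1/(2k)$ below the optimum.*

*(b) For every $T\ge5$ there is a bursty instance, with integer data of $O(T)$ bits each, in which every list of fewer than $2^{T-4}$ demand vectors gives a lower bound at least $1/2$ below the optimum.*

*Proof.* For (a), take $N=1$, $\mu_1=\delta_1=1/2$, $A=1$, $[l,l']=[0,1]$, and $\Gamma_t=1$ for all $t$. Then $X=[0,1]$, and the optimum is $2$ by Lemma 4.1. Given any $k$ points, some point of $[0,1]$ is at distance at least $1/(2k)$ from all of them.

For (b), use the preceding reduction with $W=1$, $n=T-4$, $q_i=2^{i-1}$ and $[R,R']=[0,2^n-1]$. The optimum is $2A-1/2$. A list that misses one of the $2^n$ subset sums has value at most $2A-1$. ■

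### 4.2 An approximation scheme

In the instances of Corollary 4.3(b), $V$ has exponentially many local minima. Nevertheless, a short list of levels always contains a nearly optimal one.

**Lemma 4.4** *In the bursty model, for rational $0<\epsilon\le1$, we can construct a set $C$ of basestocks with $\min_{\sigma\in C}V(\sigma)\le(1+\epsilon)\min_{\sigma\ge0}V(\sigma)$. The time is polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $\sigma^*$ be an optimal basestock as in Lemma 4.2. Let $U$ be the set of all numbers $P_t$ and $\mu_t+\delta_t$. From the bound on the size of $\sigma^*$, we can compute $\eta>0$ of polynomial size such that every $v\in U$ with $v>\sigma^*$ has $v-\sigma^*\ge\eta$. Define

$$C=U\cup\big\{\big(v-\eta(1+\epsilon/T)^k\big)^+\;:\;v\in U,\ k=0,1,2,\dots\big\}.$$

This set has polynomially many elements and contains $0$. Let $\sigma$ be its largest element with $\sigma\le\sigma^*$.

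Fix $d\in\mathcal D$, and lower the basestock from $\sigma^*$ to $\sigma$. By Remark 2.1, only backlogging costs can increase. We claim that the backlogging cost of any period $t$, which is

$$b_t\big(d_t-\max\{\sigma,\,x_1-D_{t-1}\}\big)^+,$$

increases by at most $(\epsilon/T)V(\sigma^*)$.

Let $v=P_t$ if $t$ is exceptional, and $v=\mu_t+\delta_t$ otherwise. If $x_1-D_{t-1}\ge\sigma^*$, the cost does not change. If $v\le\sigma^*$, then $d_t\le v\le\sigma$, so the cost is zero.

In the remaining case, replace $d_t$ by $v$. The new vector lies in $\mathcal D$, and under $\sigma^*$ its backlogging cost in period $t$ is $b_t(v-\sigma^*)$. All costs are nonnegative, so $b_t(v-\sigma^*)\le V(\sigma^*)$.

Now take the least $k$ with $\eta(1+\epsilon/T)^k\ge v-\sigma^*$. The corresponding element of $C$ is at most $\sigma^*$ and at least $\sigma^*-(\epsilon/T)(v-\sigma^*)$. Hence the increase is at most

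$$b_t(\sigma^*-\sigma)\le(\epsilon/T)\,b_t(v-\sigma^*)\le(\epsilon/T)V(\sigma^*).$$

This proves the claim. Summing over $t$ gives $cost(\sigma,d)\le(1+\epsilon)V(\sigma^*)$. ■

*Proof of Theorem 1.2(b).* We use [BO05, Theorem 4.16(b)], which is attributed there to [O06]. It says that in the bursty model, given $\sigma$ and $\epsilon'>0$, a vector $d\in\mathcal D$ with $cost(\sigma,d)\ge(1-\epsilon')V(\sigma)$ can be found in time polynomial in the input size and $1/\epsilon'$.

Assume $\epsilon\le1$, and put $\epsilon'=\epsilon/3$. Construct $C$ with accuracy $\epsilon'$, apply the cited algorithm to each $\sigma\in C$, and return the level with the smallest computed cost. Its worst-case cost is within a factor $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$ of the optimum. ■

## 5 Extensions

We return to risk budgets, and consider the two other classes of policies studied in [BO05].

### 5.1 Robust safety stocks

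A *safety stock* policy uses the basestock $\sigma_t=\hat\mu_t+\lambda\hat\delta_t$ in period $t$. The constants $\hat\mu_t$ and $\hat\delta_t$ are arbitrary input data, and the margin $\lambda$ is chosen from a given interval.

**Theorem 5.1** *Consider the risk budgets model with time-dependent costs and $\Gamma_t=1$ for all $t$. The adversarial problem for given levels $\sigma_t\ge0$ is NP-hard. Deciding whether some margin has worst-case cost at most a given number is $\Sigma_2^p$-hard.*

*Proof.* Given $q_1,\dots,q_n$ and $0\le R\le R'$, put $A=R'+\sum_iq_i$. Let $v_i=q_i/A$ for $i\ge1$, and let $v_0=\lambda\in[0,1]$. Start with $x_1=0$, and create blocks $i=0,1,\dots,n$ of three periods each:

| period of block $i$ | basestock | demand | backlogging cost |
|---|---|---|---|
| first | $1+v_i$ | $1+z_i$ | $0$ |
| second | $0$ | $v_i/2$ if $i\ge1$, and $2$ if $i=0$ | $2$ |
| third | $0$ | $2$ | $0$ |

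The only other nonzero cost is $c_1=1$. The adversary is subject to $\sum_i|z_i|\le1$.

The third period leaves nonpositive inventory, so the blocks do not affect each other. In the second period, the inventory after ordering is $(v_i-z_i)^+$. The cost is thus nondecreasing in $z_i$, and we may assume $z\ge0$. A block $i\ge1$ then costs

$$2\big(v_i/2-(v_i-z_i)^+\big)^+=z_i-\operatorname{dist}(z_i,\{0,v_i\}).$$

Block $0$ costs $1+\lambda+4-2(\lambda-z_0)^+=5+z_0-|z_0-\lambda|$. So the total is

$$6-\Big[\Big(1-\sum_{i\ge0}z_i\Big)+|z_0-\lambda|+\sum_{i\ge1}\operatorname{dist}(z_i,\{0,v_i\})\Big].$$

By the triangle inequality, the bracket is at least $\operatorname{dist}(1-\lambda,\mathcal S/A)$. Equality holds if the $z_i\in\{0,v_i\}$, $i\ge1$, encode a nearest subset sum and $z_0=1-\sum_{i\ge1}z_i$. Hence the worst-case cost is

$$6-\operatorname{dist}(1-\lambda,\mathcal S/A).$$

At $\lambda=1-R/A$, this equals $6$ exactly when $R\in\mathcal S$, which is the Subset Sum problem. Its minimum over $[1-R'/A,\,1-R/A]$ is at most $6-1/A$ exactly when some integer of $[R,R']$ lies outside $\mathcal S$. ■

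### 5.2 The static problem

Here the orders $u\ge0$ are fixed in advance. Let $K(u)$ be their worst-case inventory cost. The *static problem* asks for a minimizer of $\sum_tc_tu_t+K(u)$, together with the optimal value.

For integral budgets, [BO05, Section 2.1] evaluates $K$ by a dynamic program, which is conjectured there to be polynomial on broad classes of instances. The next result shows that these classes cannot include all instances, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.2** *In the risk budgets model with time-dependent costs and time-dependent integral budgets, computing $K(u)$ is NP-hard. The static problem is NP-hard under Turing reductions.*

*Proof.* Take a Subset Sum instance $q_1,\dots,q_n,R$, and put $A=1+\sum_iq_i$. Create $n$ blocks of three periods. In block $i$ all budgets equal $i$, and the values of $\delta_t$ are $A-q_i$, $0$ and $A$. Write $z_i$ and $z_i'$ for the adversary's choices in the first and third periods of the block.

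Let $\Delta_t=\sum_{j\le t}(d_j-\mu_j)$, so that $|\Delta_t|\le nA$. We have $x_{t+1}=\bar x_{t+1}-\Delta_t$, where $\bar x$ is the inventory under nominal demand. If the $\mu_t$ are large enough, we can choose orders $\tilde u\ge0$ that give $\bar x_2,\dots,\bar x_{T+1}$ any prescribed values.

In the middle period $t$ of block $i$, take $\bar x_{t+1}=(i-1)A$, $h_t=0$ and $b_t=2q_i$. Its cost is

$$2q_i\big(\Delta_t-(i-1)A\big)^+.\tag{13}$$

In every other period take $h_t=b_t=|\kappa_t|$ and $\bar x_{t+1}=-\operatorname{sign}(\kappa_t)\,nA$, for a number $\kappa_t$ to be chosen. Its cost is a constant plus $\kappa_t\Delta_t$. Set $\kappa_t=0$ in the middle periods. By solving a triangular system, we can arrange that

$$\sum_t\kappa_t\Delta_t=\Lambda\sum_{k=1}^n\sum_{i\le k}(z_i+z_i')+\sum_{i=1}^n\pi_iz_i,\qquad\pi_i=q_i^2+2(R-A)q_i,\tag{14}$$

where $\Lambda=1+2\sum_i(|\pi_i|+2nAq_i)$.

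The cost is convex in the deviations, and the budget constraints are totally unimodular in each orthant. So some worst case has all deviations in $\{0,\pm1\}$. The double sum in (14) is largest exactly when every pair $(z_i,z_i')$ is $(1,0)$ or $(0,1)$. By the choice of $\Lambda$, an integral worst case has this form.

Let $S=\{i:z_i=1\}$. Then (13) is zero for $i\notin S$, and equals $2q_i\big(A-q(S\cap[1,i])\big)$ for $i\in S$. These terms sum to $2Aq(S)-q(S)^2-\sum_{i\in S}q_i^2$. After adding (14), we find that $K(\tilde u)$ is a known constant minus $\min_S(q(S)-R)^2$. This proves the first claim.

Every $z_i$ and $z_i'$ has a positive coefficient in (14), so $\sum_{j\ge t}\kappa_j>0$ for all $t$. Lowering an order $u_t$ has the same effect as raising every $\Delta_j$ with $j\ge t$ by the same amount. This decreases neither (13) nor $\sum_j\kappa_j\Delta_j$. Moreover, outside the middle periods, the true cost is always at least the affine expression used above. Therefore $K(u)\ge K(\tilde u)$ whenever $0\le u\le\tilde u$. Consequently $K(\tilde u)\le\theta$ if and only if $(\tilde u,\theta)$ belongs to

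$$\mathcal P=\{(u,\theta):u\ge0,\ \theta\ge K(u)\}+\mathbb R^{T+1}_+.$$

This polyhedron has vertices of polynomial size, and its recession cone is $\mathbb R^{T+1}_+$. Minimizing the objective $(c,1)$ over it, for $c\ge0$, is the static problem. Objectives with a negative entry, or with last entry zero, are trivial. For polyhedra with polynomial vertex size, separation reduces in polynomial time to linear optimization [GLS93, Theorem 6.4.9]. So an oracle for the static problem lets us test membership in $\mathcal P$, and hence solve Subset Sum, in polynomial time. ■
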